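# Herd Privacy in Gossip Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** In the gossip averaging protocol of Bouchra Pilet, Frey and Taïani, each peer decides alone whether to send noise before sending data. We ask how much this noise protects the peers that send none. We consider a large network with uniformly random asynchronous exchanges and exact arithmetic, in which a fraction $\nu$ of the peers send noise. The attacker controls a fraction $\tau>0$, knows the schedule and the privacy levels, and has unlimited time. In the limit of long noise phases, we compute exactly the probability that it recovers a value of a noiseless peer. For initial values and small $\tau+\nu$, this probability is $\sqrt{2\max(\tau-\nu,0)}+O(\tau+\nu)$. For values held deep inside the noise phase, it jumps at $\nu=\tau$ if and only if $\tau<(5-2\sqrt2)/17$. We also prove a guarantee for noise phases of finite length.

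## 1 Introduction

Gossip protocols compute an average without a server, but every message they deliver to a curious peer is a linear equation in private data. The usual remedy is to add noise that cancels out. Bouchra Pilet, Frey and Taïani [4] proposed a particularly simple version. A peer sends pure noise until it has initiated $l$ exchanges, and then corrects the error it has introduced. Since no coordination is needed, peers that protect themselves can run alongside peers that do not.

This raises a question that, to our knowledge, has not been studied. Do the cautious peers protect the others, and how many of them does it take? We call the former *guards* and the latter *plain* peers.

A guard feeds unknowns into the network while a corrupted peer extracts equations, so one may guess that their numbers should be compared. Counting alone does not settle the matter. Averaging itself destroys unknowns, many equations are redundant, and an underdetermined system can still determine most of its variables. Existing analyses of indirect attacks either restrict the attacker to one recursive strategy [4], or run a linear attack and measure its success by simulation [8,10].

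In this paper, we solve the problem for the optimal attacker, with Poisson exchanges and exact arithmetic. Let $\tau>0$ and $\nu$ be the fractions of corrupted peers and of guards. We let the network size grow, and then $l$. The probability that a plain peer's value is exposed then has an explicit limit, with three consequences.

- Without guards, an initial value is exposed with probability $(\sqrt{\tau(2-\tau)}-\tau)/(1-\tau)$. A coalition of 1% of the peers recovers 13.2% of the honest inputs.
- If $\nu=\tau<\tau_c=(5-2\sqrt2)/17\approx0.128$, this probability is exactly $\tau/(1-2\tau)$. Thus 1% of guards bring 13.2% down to 1.02%. No number of guards can bring it below $\tau$, the chance that the peer's first partner is corrupted.
- For values held deep inside the noise phase, exposure drops discontinuously when the guards start to outnumber the corrupted peers. The discontinuity disappears at $\tau_c$.

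The noise phase need not be long. For $\tau\le1/10$ and slightly more guards than corrupted peers, the exposure of initial values exceeds $\tau/(1-2\tau)$ by at most a term exponentially small in $l$.

## 2 System Model and Problem

**System model.** Fix $\tau>0$ and $\nu\ge0$ with $\tau+\nu<1$. Among $N$ peers, $(\tau+o(1))N$ are corrupted and $(\nu+o(1))N$ are honest guards with privacy level $l$. The remaining $n$ peers are honest and plain, with level $0$. Corrupted peers follow the protocol with any level.

We use Poisson clocks as in [5]. Each pair of peers performs instantaneous exchanges at rate $1/n$, and a fair coin designates the initiator. The protocol never stops. In the limit, a plain peer meets plain peers at rate $1$, and it meets corrupted peers and guards at rates
$$a=\frac{\tau}{1-\tau-\nu},\qquad b=\frac{\nu}{1-\tau-\nu}.$$
Exchanges are direct: we do not model the forwarding mechanism of [4, Section 3.2].

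**The protocol.** Each peer holds a *balance*, which is $val+err$ in [4, Algorithm 2] and starts at its initial value. Until it has initiated as many exchanges as its privacy level, a peer sends a fresh *fake value* in every exchange. Afterwards it sends its balance. Every exchange adds $(\text{received}-\text{sent})/2$ to the balance. A plain peer therefore performs ordinary pairwise averaging.

**The herd privacy problem.** The *inputs* are the initial and fake values, which are real numbers. The attacker knows the privacy levels, the schedule of all exchanges, the inputs of the corrupted peers, and every message they receive.

Given the schedule, all values are linear in the inputs. Call an execution *silent* if the corrupted peers have only zero inputs and receive only zeros. A value *survives* if it is nonzero in some silent execution. Otherwise it is *exposed*. An exposed value is a known linear function of the attacker's observations. If the inputs have a joint density, a surviving value is guessed exactly with probability zero.

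We seek $S_{N,l}(t)$, the probability that the value held by a given plain peer at time $t$ survives.

## 3 Herd Privacy

### 3.1 The Formula

Define the *energy*
$$G(p,u)=\tfrac12(1-p)(1-u)(p+u+pu-1)+au(1-p)+bp(1-u),$$
and consider the differential equations
$$\begin{aligned}p'&=G_u=(1+a)(1-p)-bp-u(1-p^2),\\ -u'&=G_p=(1+b)(1-u)-au-p(1-u^2).\end{aligned}\tag{1}$$
Informally, $p(t)$ is the probability that the equations reached through a peer's earlier exchanges determine its value at time $t$. Likewise, $u(t)$ is the probability that those reached through its later exchanges fail to do so.

The energy is constant along solutions. An *equilibrium* is a point of $[0,1]^2$ where $G_p=G_u=0$. Let $g$ be the least energy of an equilibrium, and set
$$q=\sqrt{a^2+2(a-g)}-a.$$
Let $(\bar p,\bar u)$ solve (1) from the initial point $(0,1-q)$, and put
$$S(t)=(1-\bar p(t))\,\bar u(t),\qquad S_\infty=\lim_{t\to\infty}S(t).$$
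We will show that these quantities are well defined and that $S(t)$ is the limiting survival probability. In particular, $q$ is the exposure of initial values. The number $S_\infty$ describes times $1\ll t\ll l$.

### 3.2 An Example

Suppose that plain peer A makes its first exchange with plain peer B, and that B meets corrupted peers just before and just after. The attacker then computes A's initial value. This is the first order indirect attack of [4]. If B meets a guard before the second observation, the computation fails. The attacker may, however, recover the guard's fake value from other equations, so the protection cannot be judged locally. The following table, obtained from Theorem 2, shows the overall outcome.

| | $q$ at $\nu=0$ | $q$ at $\nu=\tau$ | $S_\infty$ as $\nu\uparrow\tau$ | $S_\infty$ as $\nu\downarrow\tau$ |
|---|---|---|---|---|
| $\tau=1\%$ | 13.2% | 1.02% | 0.02% | 96.9% |
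| $\tau=5\%$ | 27.6% | 5.56% | 0.75% | 82.6% |

## 4 Evaluation

We first identify the equilibria of least energy. We then compute the dimension of the attacker's uncertainty over a finite horizon, and show that long horizons select these equilibria. Finally, we return to the protocol.

### 4.1 Equilibria

Write $c=a+b$, $\delta=a-b$, $k=1+c/2$, and
$$s=p+u,\qquad m=p-u,\qquad y=k-s,\qquad z=c-pu.$$
Expanding gives
$$2G=z^2-y^2-\delta m+c-\tfrac34c^2,\qquad m^2=s^2-4c+4z,\tag{2}$$
together with $G_u=y-zp+\delta/2$ and $G_p=y-zu-\delta/2$. The equilibrium equations are therefore
$$zm=\delta,\qquad s(2+z)=2k.\tag{3}$$

**Property 1 (Equilibrium Property)** *Some equilibrium has $z\ge0$, and every such equilibrium has energy $g$. An equilibrium with $z>0$ is the only one of energy $g$, and one exists whenever $a\ne b$. The function $g(a,b)$ is continuous.*

*Proof.* Equilibria are the fixed points of the map
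$$(p,u)\mapsto\frac{\big(1+a-u(1-p^2),\ 1+b-p(1-u^2)\big)}{1+c}$$
from the square to itself. The difference of the two image coordinates is $(\delta+m(1+pu))/(1+c)$. For $\delta\neq0$, the map thus sends the triangle $\{\delta m\ge0\}$ into $\{\delta m>0\}$. Brouwer's theorem and (3) give an equilibrium with $z>0$. For $\delta=0$, taking a limit gives one with $z\ge0$.

By (3), every equilibrium satisfies $(2+c)(s-1)=s\,pu\le s^3/4$. Since $c>0$ and $s^3\le8(s-1)$ on $[5/4,2]$, it has $s<5/4$. In the coordinates $(s,m)$,
$$\partial_s^2(2G)=\tfrac34s^2-\tfrac14m^2-c-2<0\qquad\text{for }0\le s\le5/4.$$
Let $(s_0,m_0)$ be an equilibrium with $z_0\ge0$, and let $(s_1,m_1)$ be any equilibrium. Concavity gives $G(s_1,m_1)\ge G(s_0,m_1)$, strictly unless $s_1=s_0$. Using $z^2-z_0^2\ge2z_0(z-z_0)$ and $\delta=z_0m_0$ in (2), we also get
$$2G(s_0,m_1)-2G(s_0,m_0)\ge\tfrac12z_0(m_1-m_0)^2.$$
This proves minimality, and uniqueness when $z_0>0$. Continuity follows by compactness, because a limit of equilibria with $z\ge0$ is an equilibrium with $z\ge0$ for the limiting parameters. □

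Suppose now that $a=b<3-2\sqrt2$, and let $\mu=\sqrt{1-6a+a^2}$, so that $0<\mu<1-a$. By (2) and (3), the equilibria with $z=0$ are the two points $s=1+a$, $m=\pm\mu$. Both have energy $g$, so no equilibrium has $z>0$, and
$$g=a-\tfrac32a^2.\tag{4}$$

### 4.2 The Attacker's Equations

**Line systems.** Draw a copy of $[0,T]$, called a *line*, for each plain peer. Lines carry three kinds of independent Poisson events:

- *meetings*, at rate $1/n$ for each pair of lines;
- *pins*, at rate $a+o(1)$ on each line, which represent observations;
- *cuts*, at rate $b+o(1)$ on each line, which represent noise.

In addition, each line independently has a pin at time $0$ with probability $\alpha$, and a pin at time $T$ with probability $1-\omega$.

Each start of a line, each cut and each meeting creates one variable. It occupies its line, or both lines for a meeting, up to the next cut or meeting. A meeting with incoming variables $x,x'$ and new variable $x''$ imposes $x+x'-2x''=0$. A variable $x$ carrying at least one pin gives one equation $x=0$.

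Let $A$ be the matrix of these equations and $V$ its number of columns, so that $\mathbb EV=O(n)$. Let $v(i,t)$ be the variable on line $i$ at time $t$. The absolute row sums of $A$ are at most $4$ and its absolute column sums at most $5$. Hence $\|A\|^2\le20$.

**The limit tree.** Define a *past tree* $\mathcal P(t)$ as follows. Follow a line backwards from time $t$ to the first cut or meeting, or to time $0$, and record the pins on this *stem*. If the stem ends at a meeting at time $r$, attach independent trees on the three other segments: two copies of $\mathcal P(r)$ and one of $\mathcal F(r)$. The *future tree* $\mathcal F(t)$ is defined by going forwards, and attaches one $\mathcal P(r)$ and two $\mathcal F(r)$.

An exploration of fixed depth involves a tight number of lines, so it revisits one with probability $o(1)$. The neighborhood of a point $(i,t)$ therefore converges in total variation, to any fixed depth, to independent trees $\mathcal P(t)$ and $\mathcal F(t)$ glued at their stems. By the Mecke formula for Poisson processes, a meeting at time $t$ likewise sees two independent trees of each kind, and the variable created by a cut sees one $\mathcal F(t)$. Per line, meetings have limiting intensity $dt/2$ and cuts $b\,dt$.

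We say that a system with exchangeable lines and this local limit has *type* $(a,b,T,\alpha,\omega)$. Properties 2 and 3 use nothing else about its law, apart from $\mathbb EV=O(n)$.

For a bounded function $f$ of a fixed-depth neighborhood, write $\langle f(v)\rangle=\lim n^{-1}\mathbb E\sum_vf(v)$, and similarly for sums over equations $e$. These brackets extend to finite measures on the rooted limit trees. A sum over incident pairs $(e,v)$ has the same bracket whether we group it by $e$ or by $v$. This *mass transport* identity [2] is clear for functions of fixed depth, and extends to bounded measurable functions by a monotone class argument.

Let $\Pi$ be the orthogonal projection onto $\ker A$, and let $\pi_v=\Pi_{vv}$. On the limit tree, we take the kernel in $\ell^2$. In both cases, $\pi_v>0$ exactly when some kernel vector is nonzero at $v$. The next proof uses Lück's integrality argument [13], and part (i) is an instance of a known phenomenon [1].

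**Property 2 (Projection Property)**

*(i) We have $n^{-1}\mathbb E\dim\ker A\to d:=\langle\pi_v\rangle$, and $\pi_{v(i,t)}$ converges in law to its counterpart $\pi(t)$ on the tree.*

*(ii) For $0<\eta<1$, the restriction of $\ker A$ to the coordinates $B=\{v:\pi_v\le\eta\}$ has dimension at most $\gamma(\eta)V$, where $\gamma(\eta)=\sqrt\eta+2\ln21/\ln(1/\eta)$.*

*Proof.* Let $M$ be an integer matrix with $V$ columns and $\|M\|^2\le21$. The product of the nonzero eigenvalues of $M^\top M$ is, up to sign, a coefficient of its characteristic polynomial, and is thus at least $1$. For $0<\varepsilon<1$, it follows that
$$\#\{\text{eigenvalues of }M^\top M\text{ in }(0,\varepsilon]\}\le V\ln21/\ln(1/\varepsilon).\tag{5}$$

(i) Let $Q_j=(I-A^\top A/21)^j$. The matrix $Q_j-\Pi$ is positive semidefinite. By (5), its trace is at most $\varepsilon_jV$ for a universal sequence $\varepsilon_j\to0$. A variable occupies at most two lines, so the diagonal entry of $Q_j-\Pi$ at $v(i,t)$ has mean at most $2\varepsilon_j\mathbb EV/n$. Now $(Q_j)_{vv}$ depends on a neighborhood of fixed depth, and on the tree it decreases to $\pi_v$. Letting $n\to\infty$ and then $j\to\infty$ proves both claims.

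(ii) Obtain $M$ by appending to $A$ the equations $x_v=0$ for $v\in B$. Let $W$ be the orthogonal complement of $\ker M$ in $\ker A$. Its dimension $r$ is the one we must bound. The quadratic form $M^\top M$ has trace at most $\sum_{v\in B}\pi_v\le\eta V$ on $W$. As $W\perp\ker M$, the $r$ smallest nonzero eigenvalues of $M^\top M$ sum to at most $\eta V$. At most $\sqrt\eta\,V$ of them exceed $\sqrt\eta$, and (5) bounds the number of the others. □

Call a solution of (1) *admissible* if it stays in $[0,1]^2$ on $[0,T]$ and satisfies $p(0)=\alpha$ and $u(T)=\omega$. Such a solution need not be unique. Define
$$D(p,u)=(1-\alpha)u(0)+\int_0^T\Big(bu-\tfrac12(1-p)^2(1-u^2)\Big)dt.$$

**Property 3 (Dimension Property)** *The number $d$ is the maximum of $D$ over admissible solutions. One maximizer satisfies $\mathbb P(\pi(t)>0)=(1-p(t))u(t)$ for all $t$.*

*Proof.* **Weightings.** A *weighting* consists of measurable $[0,1]$-valued functions $X$ of past trees and $Y$ of future trees that almost surely obey the following rules. The weight is $0$ if the stem has a pin. Otherwise it is $1$ if the stem ends at a cut or at time $0$ or $T$. In the remaining case, it is obtained from the weights of the three attached trees by
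$$X=Y_1\big(1-(1-X_1)(1-X_2)\big),\qquad Y=1-(1-X_1)(1-Y_1Y_2).$$
Put $1-p(t)=\mathbb EX(\mathcal P(t))$, $u(t)=\mathbb EY(\mathcal F(t))$ and $\lambda=1+a+b$. Conditioning on the first event on the stem gives
$$\begin{aligned}1-p(t)&=e^{-\lambda t}(1-\alpha)+\int_0^te^{-\lambda(t-r)}\big[b+u(1-p^2)\big](r)\,dr,\\ u(t)&=e^{-\lambda(T-t)}\omega+\int_t^Te^{-\lambda(r-t)}\big[b+1-p(1-u^2)\big](r)\,dr.\end{aligned}\tag{6}$$
These equations say exactly that $(p,u)$ is admissible.

Conversely, take an admissible solution. Give the subtrees of generation $j$ the weights $1-p(r)$ or $u(r)$, according to their kind and their time $r$, and apply the rules towards the root. The rules are multilinear in independent subtrees. By (6), the root weight is thus a bounded martingale in $j$. Its limit is a weighting with means $1-p$ and $u$.

**A count.** Given a weighting, split the tree at a point occupied by $v$ and set $\phi(v)=XY$. By the rules, this does not depend on the point, and it vanishes if $v$ is pinned.

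At a meeting, let $X_1,X_2$ be the weights of the two past trees, and let $Z$ be the product of the weights of the two future trees. The three variables of the meeting have $\phi$ equal to $X_1(1-(1-X_2)(1-Z))$ and its two images under permutations of $X_1,X_2,Z$. Each is at most
$$\Psi=X_1X_2+X_1Z+X_2Z-2X_1X_2Z.$$
For the first, for instance, the difference is $(1-X_1)X_2Z$. If all weights are $0$ or $1$, the largest of the three equals $\Psi$. By independence,
$$\langle\phi\rangle=(1-\alpha)u(0)+\int_0^T\big(bu+\tfrac12(1-p^2)u^2\big)dt,\qquad \mathbb E\Psi=(1-p)^2+2p(1-p)u^2.$$
Since $\langle\phi\rangle-\frac12\int_0^T\mathbb E\Psi\,dt=D(p,u)$, we obtain
$$\langle\phi(v)\rangle-\big\langle\max_{v\in e}\phi(v)\big\rangle\ge D(p,u),\tag{7}$$
with equality for $\{0,1\}$-valued weightings.

**Lower bound on $d$.** For a set $U$ of variables, let $\partial U$ be the set of equations involving them. In a finite system, $\dim\ker A\ge|U|-|\partial U|$. Integrating over the level sets of any $[0,1]$-valued function $f$ gives
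$$\dim\ker A\ge\sum_vf(v)-\sum_e\max_{v\in e}f(v).$$
Take for $f$ the conditional expectation of $\phi$ given the neighborhood of depth $j$. Let $n\to\infty$ and then $j\to\infty$. These functions converge to $\phi$ in $L^1$. The maxima converge too, by mass transport and bounded degrees. By (7), $d\ge D(p,u)$ for every admissible solution.

**Equality.** Give a past or future tree weight $1$ if its equations have a square-summable solution that is nonzero on the stem, and weight $0$ otherwise. This is a weighting. Indeed, a meeting equation allows one of its variables to be nonzero exactly when another can be, and solutions on subtrees can be rescaled and glued. For the same reason, $\phi$ is the indicator of $U=\{v:\pi_v>0\}$. Hence $\mathbb P(\pi(t)>0)=(1-p(t))u(t)$.

Let $R$ be the submatrix of $A$ with rows $\partial U$ and columns $U$. Then $\ker R=\ker A$, after extension by zero. We claim that $\ker R^\top=0$ in $\ell^2$. Take $x\in\ker R$ and $w\in\ker R^\top$. The numbers $w_eR_{ev}x_v$ are absolutely summable, and they sum to zero around each variable and each equation. Delete an edge $(e,v)$ of the tree. In the component of $v$, add the sums around variables and subtract those around equations. All terms cancel except $w_eR_{ev}x_v$, which must vanish. Every $e\in\partial U$ has a neighbor $v$ at which some $x\in\ker R$ is nonzero, so $w=0$.

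For $j\ge1$, mass transport applied to $R_{ev}[R(R^\top R)^{j-1}]_{ev}$ shows that the diagonals of $(R^\top R)^j$ and $(RR^\top)^j$ have equal brackets. Apply this to the polynomial $1-(1-\xi/21)^j$, which has no constant term, and let $j\to\infty$. We get $\langle1_U(v)-\pi_v\rangle=\langle1_{\partial U}(e)\rangle$. The equality case of (7) now gives $d=D(p,u)$. □

### 4.3 Long Horizons

The next property shows that the condition at time $T$ is eventually irrelevant. This will let us compare an attacker that stops listening at $T$ with one that is handed the whole state at $T$.

**Property 4 (Selection Property)** *Let $(a_j,b_j)\to(a,b)$ with $a>0$, and let $T_j\to\infty$. Any maximizers of $D$ for the types $(a_j,b_j,T_j,0,\omega_j)$ converge to $(\bar p,\bar u)$, uniformly on bounded intervals. This solution stays in $[0,1]^2$ and tends to an equilibrium of energy $g$.*

*Proof.* Consider a maximizer, with energy $H$, and drop the index $j$. It never visits a point twice. Otherwise, by uniqueness for (1), it would return to its starting point at a positive time. There $p=0$ and $p'=1+a-u>0$, so $p$ would be negative just before.

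For fixed $p<1$, the equation $G(p,u)=H$ is quadratic in $u$, with leading coefficient $-(1-p^2)/2\ne0$. Thus $p(t)$ takes each value in $[0,1)$ at most twice, and its total variation is at most $2$. The same holds for $u(t)$.

By (1), the integrand of $D$ equals $(1-p)u'+b-G$. Hence $d\le(b-H)T+3$. On the other hand, an equilibrium $(p_0,u_0)$ of energy $g$ is an admissible solution for $\alpha=p_0$ and $\omega=u_0$, and it has $D\ge(b-g)T$. Changing the pins at times $0$ and $T$ changes $\dim\ker A$ by at most $2n$. Property 3 therefore gives $d\ge(b-g)T-2$. We conclude that
$$H_j\le g(a_j,b_j)+5/T_j.$$

The variation bound also provides a time at which $|G_p|+|G_u|\le4/T_j$. Every limit of such points is an equilibrium, so $\liminf H_j\ge g$. Since $g$ is continuous, $H_j\to g$.

From $G(0,u)=au-\frac12(1-u)^2$ we get
$$1-u(0)=\sqrt{a^2+2(a-H)}-a.\tag{8}$$
The initial points thus tend to $(0,1-q)$, and the solutions converge by continuous dependence. The limit stays in the square and has finite total variation. It therefore tends to a point, which must be an equilibrium of energy $g$. □

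### 4.4 Attack Resilience

**Theorem 1 (Exact Survival Theorem)** *Let $\tau>0$, $\nu\ge0$, $\tau+\nu<1$ and $t\ge0$. Then*
$$\limsup_{N\to\infty}S_{N,l}(t)\le S(t)\ \text{ for every }l,\qquad \lim_{l\to\infty}\liminf_{N\to\infty}S_{N,l}(t)=S(t).$$

*Proof.* **Upper bound.** Fix $T>t$ and $0<h<a$. On the lines of the plain peers, mark exchanges with corrupted peers as pins and exchanges with guards as cuts. Every silent execution yields a solution of this line system.

Set aside an independent part of the pins, of rate $h$. What remains has type $(a-h,b,T,0,1)$. Define $\pi_v$ and $B$ as in Property 2 for this reduced system.

Now restore the missing pins, raising their rate $\theta$ from $0$ to $h$. Let $L(\theta)$ be the total length occupied by variables of $B$ that are still nonzero in some solution. New pins hit these variables at rate $L(\theta)$. Each hit lowers by one the dimension of the solution space restricted to $B$. Since $L$ is nonincreasing, Property 2(ii) gives
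$$h\,\mathbb EL(h)\le\gamma(\eta)\,\mathbb EV.$$

Let $0<\rho<T-t$, and suppose that the value at $(i,t)$ survives. Then $\pi_{v(i,t)}>\eta$, or line $i$ has a cut or a meeting in $(t,t+\rho]$, or this line contributes at least $\rho$ to $L(h)$. By exchangeability,
$$S_{N,l}(t)\le\mathbb P(\pi_{v(i,t)}\ge\eta)+(1+b+o(1))\rho+\frac{\gamma(\eta)\,\mathbb EV}{nh\rho}.$$
Let $N\to\infty$, then $\eta\to0$, then $\rho\to0$. By Properties 2 and 3, $\limsup_NS_{N,l}(t)\le(1-p(t))u(t)$ for a maximizer of the reduced type. Letting $h\to0$ and $T\to\infty$, Property 4 gives the bound.

**Lower bound.** Let $T=l/(2(1+a+b))$, with $l$ large enough that $T>t$. The number of exchanges of a peer in $[0,T]$ is asymptotically Poisson with mean $l/2$. Call a guard *busy* if it takes part in at least $l$ of them. The other guards send only fake values up to time $T$.

Mark exchanges with corrupted peers and busy guards as pins, and exchanges with other guards as cuts. Pin every line at time $T$. With high probability, an exploration of fixed depth meets distinct guards, whose numbers of other exchanges are asymptotically independent. This system therefore has type
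$$(a+\epsilon b,\ b-\epsilon b,\ T,\ 0,\ 0),\qquad \epsilon=\mathbb P\big(\mathrm{Poisson}(l/2)\ge l-1\big).$$

Every solution of it comes from a silent execution, built as follows.

- Plain peers start from the values given by the solution.
- Corrupted peers and busy guards have zero inputs.
- Up to time $T$, any other guard sends $0$ to peers that are not plain. It sends $2x'-x$ at a cut where the solution passes from $x$ to $x'$.
- Such a guard starts from the value that makes its balance zero at time $T$, and its later fake values are zero.

By induction on the exchanges, the plain peers follow the solution, while corrupted peers and busy guards send and receive only zeros. All balances vanish at time $T$, so all later messages vanish too.

Hence $S_{N,l}(t)\ge\mathbb P(\pi_{v(i,t)}>0)$. By Properties 2 and 3, a maximizer of the above type satisfies
$$\liminf_{N\to\infty}S_{N,l}(t)\ge(1-p(t))u(t).\tag{9}$$
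As $l\to\infty$, we have $\epsilon\to0$ and $T\to\infty$, and Property 4 concludes. □

This construction also bounds the attacker's uncertainty. Applied to the solution $\Pi e_v$, it produces the value $\pi_v$ at $v$ from inputs of squared norm at most $(13+6l)\pi_v$. With independent standard Gaussian inputs, the conditional variance of this value is thus at least $\pi_v/(13+6l)$. Since $\pi_{v(i,t)}$ converges in law, the protection counted in (9) does not fade as $N$ grows.

**Theorem 2 (Herd Threshold Theorem)** *Let $\tau_c=(5-2\sqrt2)/17$. The quantities $q=1-S(0)$ and $S_\infty$ satisfy the following.*

*(i) If $\nu=0$, then $q=\dfrac{\sqrt{\tau(2-\tau)}-\tau}{1-\tau}$ and $S_\infty=0$.*

*(ii) As $\tau+\nu\to0$, we have $q=\sqrt{2\max(\tau-\nu,0)}+O(\tau+\nu)$.*

*(iii) If $\tau<\tau_c$, then $q=\tau/(1-2\tau)$ at $\nu=\tau$, and*
$$\lim_{\nu\to\tau^\pm}S_\infty=\frac{1-5\tau\pm\sqrt{1-10\tau+17\tau^2}}{2(1-2\tau)}.$$

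*(iv) If $\tau_c\le\tau<1/2$, the two one-sided limits of $S_\infty$ at $\nu=\tau$ exist and are equal.*

*Proof.* For $\nu\ne\tau$, Properties 1 and 4 show that $S_\infty$ is the value of $(1-p)u$ at the unique equilibrium with $z>0$. By (3), $m$ has the sign of $\delta$ there.

(i) For $b=0$, this equilibrium is $(1,0)$. Thus $S_\infty=0$, $g=0$ and $q=\sqrt{a^2+2a}-a$, with $a=\tau/(1-\tau)$.

(ii) For $\delta\neq0$, this equilibrium has $0<z\le c$. Equations (2) and (3) give $s=1+O(c)$, $y=O(c)$ and $|m|=1+O(c)$. Hence $2g=c-|\delta|+O(c^2)$. By (4), this also holds for $\delta=0$. It follows that $a-g=\max(\tau-\nu,0)+O(c^2)$, which gives the claim.

(iii) At $\nu=\tau$ we have $a=b=\tau/(1-2\tau)$, and $\tau<\tau_c$ is equivalent to $a<3-2\sqrt2$. By (4), $q=\sqrt{4a^2}-a=a$.

As $\nu\to\tau$, every limit of the selected equilibrium has $z\ge0$, so it is one of the two points $s=1+a$, $m=\pm\mu$. The sign of $m$ is that of $\tau-\nu$. At these points,
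$$(1-p)u=u-2a=(1-3a-m)/2.$$
Substituting for $a$ gives the formula.

(iv) It suffices to show that only one equilibrium has $z\ge0$ when $a=b\ge3-2\sqrt2$. If one has $z>0$, this follows from Property 1. Otherwise, $z=0$ forces $s=k$ and $2a=pu\le1$. Then $m^2=1-6a+a^2\le0$, so $m=0$. □

The exact value in Theorem 1 requires $l\to\infty$. Our last theorem gives a guarantee for each fixed level.

**Theorem 3 (Finite Level Theorem)** *There are absolute constants $C,\kappa>0$ such that, if $\tau\le1/10$ and $\nu\ge(1+Ce^{-\kappa l})\tau$, then*
$$\limsup_{N\to\infty}\big(1-S_{N,l}(0)\big)\le\frac{\tau}{1-2\tau}+Ce^{-\kappa l}.$$

*Proof.* By enlarging $C$, we may assume that $l$ exceeds any given absolute constant. The number $\epsilon$ in the proof of Theorem 1 is exponentially small in $l$. For suitable constants, we thus have $\nu_1:=\tau/(1-2\epsilon)\le\nu$.

When building a silent execution, a guard can imitate a plain peer by choosing each fake value equal to its balance. Let all but $(\nu_1+o(1))N$ guards do so, and rescale time accordingly. Put
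$$\tau_1=\tau+\epsilon\nu_1=(1-\epsilon)\nu_1\le1/9.$$
Then (9) holds for a type whose pin rate and cut rate are equal. For the rest of the proof, we denote them by $a=b=\tau_1/(1-2\tau_1)\le1/7$. The horizon is $T=l/(2(1+2a))\ge l/3$.

Let $H$ be the energy of the solution in (9). By (4) and (8), the exposure is at most
$$1-u(0)=\sqrt{4a^2+2(g-H)}-a.$$
If $H\ge g$, this is at most $a$. Otherwise it is at most $a+\beta$, where $\beta=\sqrt{2(g-H)}$, and we must bound $\beta$.

By (2) and (4), $y^2-z^2=\beta^2$ along the solution. Since $y(0)\ge a>0$, we have $y\ge\max(\beta,|z|)$ and $s<k$ at all times. Therefore
$$m'=2y-zs\ge(2-k)y\ge\tfrac67y.$$
By (2) again,
$$|m^2-\mu^2|=|4z-y(2k-y)|\le7y.$$
As $\mu\ge2/5$, these bounds give $\beta+\big||m|-\mu\big|\le18.5\,y\le22\,m'$. Integrating,
$$T\le22\int_{-1}^1\frac{dm}{\beta+\big||m|-\mu\big|}\le88\ln(1+1/\beta).$$
So $\beta$ is exponentially small in $l$. Finally, $a=\tau/(1-2\tau)+O(\epsilon)$. □

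In particular, for small $\tau$, a level $l=O(\log(1/\tau))$ and a fraction $\nu=\tau+O(\tau^2)$ of guards bring the exposure of initial values down to $\tau+O(\tau^2)$. We have not optimized the constants.

## 5 Related work

The closest work is [4], from which we take the protocol and the universal eavesdropper. Its Higher Order Survival Theorem studies one recursive attack with a Galton–Watson process. The resulting survival bound simplifies to $1-\tau^2/(1-\tau)^2$ for $\tau<1/2$. That attack solves each averaging equation for one prescribed variable, and the analysis does not account for noise sent by third parties. Theorem 2(i) shows that the bound does not extend to an attacker that combines all its equations.

El Mrini, Cyffers and Bellet [10] reconstruct inputs by Gaussian elimination, and Dekker, Erkin and Conti [8] attack repeated secure summations. Both measure their success on random networks experimentally, and [10] points out the difficulty of characterizing the reconstructible nodes explicitly. Our notion of exposure is the same as in [10]. Theorem 1 gives its limiting probability for random pairwise gossip.

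On the defensive side, [9,11,16] prove guarantees for protocols in which all honest parties take part in the masking. The guarantee of [16] is differential privacy, a stronger notion than survival, and that paper also observes that noise terms must be numerous enough relative to observations. The work in [14] distinguishes curious, private and neutral nodes, as we do, but its goal is to protect the private ones. We are not aware of an earlier threshold or exact formula for the protection received by the neutral ones.

Our tools come from sparse random matrices. Bordenave, Lelarge and Salez [3] express the kernel density of a Galton–Watson tree as a maximum over fixed points. Property 3 is an analogue for trees marked by time, where the fixed points become trajectories of (1). We use the arguments of [1,13] to pass to the limit. Random pinning appears in [7]. Some such step is needed to identify the determined variables, because their fraction need not even concentrate in other sparse systems [6].

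The selection of an equilibrium by its energy resembles threshold saturation in spatially coupled codes [12], with time as the coupling direction. An analogous first-order transition, between noise and operations that counteract it, has been predicted and simulated for quantum circuits [15].

## 6 Conclusion

We determined how much the noise of some peers protects the others in asynchronous gossip averaging. For a small coalition, guards that match it in number reduce the exposure of a plain peer's input from about $\sqrt{2\tau}$ to about $\tau$, the share lost to direct observation.

Our guarantees remain valid against an attacker that knows less, or when the protocol stops early. The matching attacks, however, rely on exact arithmetic, a long run, and knowledge of the schedule and of the privacy levels. It remains open how much of their power is left with rounded messages or a partly hidden schedule.
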